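# Top Arm Identification in Multi-Armed Bandits with Dependent Batch Arm Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

Arms that are pulled together, on one microwell plate or during one interval of a social media feed, are rarely independent. We study fixed confidence top-$k$ identification in the $(b,r)$-batch setting of Jun, Jamieson, Nowak and Zhu when the rewards have an arbitrary joint law on $[0,1]^n$. We give a formula for the complexity in terms of how well a few arms predict all the others. For every law whose $k$-th and $(k+1)$-th means are bounded away from 0 and 1, it determines the optimal number of pulls up to a $\mathrm{polylog}(n)$ factor. It does the same for the number of batches when $b\ge n$. For $2\le b<n$ our bounds differ by a further factor of at most $n/b$, and some laws incur this factor. For binary rewards, one algorithm that is not told the law attains the upper bound with constant probability, after a learning cost independent of the confidence level. This cost can be exponential, and exponential costs are unavoidable in general. Finally, for binary rewards with joint entropy at most $h$, sufficiently small gaps and $r=1$, the worst-case number of batches falls as $1/b^2$ for $h\le b\le\sqrt{nh}$, up to logarithmic factors.

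## 1 Introduction

We are given $n\ge2$ arms whose rewards form a random vector $X\in[0,1]^n$ with law $P$. Write $\mu_i=\mathbb EX_i$, and label the arms, for the analysis only, so that $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n$. The task is to find the top-$k$ set $[k]=\{1,\dots,k\}$.

Pulls are made in batches. Fix $1\le r\le b$. Before each batch the player chooses sets $A_1,\dots,A_r\subseteq[n]$ with $\sum_j|A_j|\le b$. The environment then makes $r$ fresh independent *draws* from $P$ and reveals the coordinates $A_j$ of the $j$-th draw. When $P$ is a product law, this is exactly the $(b,r)$-batch setting of Jun et al. [14]. We make no assumption on $P$.

Both applications in [14] call for this generality. The wells of a plate share plate-specific noise, and Twitter users who are followed at the same time react to the same news. For independent arms a batch is only a restriction: a sequential player can imitate it, so the speedup is at most $b$. Jun et al. show that roughly this speedup is available unless $r$ is small. For dependent arms a batch also contains information that separate pulls do not. We ask how much this information is worth.

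The answer depends on one sequence. Call a set of arms used to predict the others a *core*. Let $\tau(s)$ be the largest ratio of unexplained variance to squared gap that is left by the best core of $s$ arms, and let $\Gamma=\max_s(s+1)\tau(s)$. For independent arms with variances bounded below, $\Gamma$ has the order of the familiar hardness $H_2$. Our results are as follows.

- **The complexity of a law (Section 3).** Suppose $\mu_k$ and $\mu_{k+1}$ are bounded away from 0 and 1. At error level $\delta$, the optimal number of pulls is $(\Gamma+\sum_i\Delta_i^{-1})\log(1/\delta)$ up to a $\mathrm{polylog}(n)$ factor, where the $\Delta_i$ are the gaps. Our bounds on the number of batches match to the same precision when $b\ge n$, and within a further factor $n/b$ when $2\le b<n$.
- **Unknown dependence (Section 4).** The CoreRacing algorithm competes with the best predictors in a finite library, at an additive cost that does not involve $\delta$. For binary rewards, one exponentially large library serves every law.
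- **Superlinear speedup (Section 5).** For binary rewards, joint entropy takes the place of the number of arms. If the entropy is at most $h$, the gaps are small enough and $r=1$, batches of $\sqrt{nh}$ arms are as good as batches of all $n$ arms, in the worst case and up to logarithmic factors.

The main step is the lower bound. An algorithm may adaptively combine any of the $2^n$ subsets in any way. We show that whenever it succeeds, good cores of every size can be assembled from the subsets it observes.

## 2 Related Work

The $(b,r)$-batch setting and the BatchRacing algorithm are due to Jun et al. [14]. Trade-offs between rounds and pulls are studied in [1, 12, 21]. For independent Gaussian arms, the instance-wise sample complexity is known up to doubly logarithmic factors for top-$k$ [5], and up to constants for $k=1$ [3, 23]. These results have sharper logarithms than ours, but they do not cover dependent arms.

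Comparing arms on shared draws is an old practice in racing [17]. The closest work is by Saad, Blanchard and Verzelen [19], who allow any subset of a draw to be observed and count the total number of pulls. For $k=1$ and bounded rewards, their main bound is

$$\sum_{i>1}\ \min_{j:\,\mu_j>\mu_i}\left\{\frac{\mathrm{Var}(X_i-X_j)}{(\mu_j-\mu_i)^2}+\frac1{\mu_j-\mu_i}\right\}\tag{1}$$

times a logarithmic factor. They also compare arms with convex combinations of other arms. They prove matching lower bounds for a class of positively correlated laws and leave general laws open. Corollary 1 gives matching bounds for general bounded laws, and Section 5.1 shows that (1) can be too large by a factor of $n/\mathrm{polylog}(n)$. Other work assumes known bounds on conditional means [11] or a common adversarial shift of the means [24].

One can treat each subset as an arm and write down a characteristic time as in [8]. This gives a max–min problem over exponentially many weights and all alternative laws. For a fixed pattern of observed subsets, Berrett [4] expresses the efficient variance of a mean as an optimization over functions. Our formula eliminates both the design and the alternative law, at the price of logarithmic factors.

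Several tools are borrowed. Our estimator is a multilevel Monte Carlo sum [10] of predictor-based control variates, as in [2]. Its error check uses an exponential inequality of the type in [7]. Separating exploration from verification follows Karnin [15]. Lemma 1 is in the spirit of pinning arguments [16, 18] and ends with the usual analysis of greedy covering [22]. Limited independence appears in the bandit lower bounds of [20].

## 3 The Fixed Confidence Setting

An algorithm is *$\delta$-sound* if, under every law with a unique top-$k$ set, it outputs a different set with probability at most $\delta$. It may give up without an output. The *batch complexity* $B^*(P,\delta)$ is the least $B$ such that some $\delta$-sound algorithm, run on $P$, outputs $[k]$ within $B$ batches with probability at least $1/2$. This algorithm may be tuned to $P$, but it must be sound for all laws.

Every algorithm that is correct with probability $1-\delta$ is $\delta$-sound. By Markov's inequality, our lower bounds therefore also apply to its expected number of batches. Throughout, $O$ and $\Omega$ hide universal constants, and $q=\lfloor b/4\rfloor$.

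The gaps are $\Delta_i=\mu_i-\mu_{k+1}$ for $i\le k$ and $\Delta_i=\mu_k-\mu_i$ for $i>k$. Let $\sigma$ list the arms by increasing gap, starting with $k$ and $k+1$. Put $\Delta_*=\mu_k-\mu_{k+1}$ and $H_0=\sum_i1/\Delta_i$. Define

$$\tau(s)=\min_{|C|\le s}\ \max_{i}\ \frac{\mathbb E\,\mathrm{Var}(X_i-X_k\mid X_C)}{\Delta_i^2},\qquad \Gamma=\max_{s\ge0}\,(s+1)\,\tau(s).$$

The sequence $\tau$ is nonincreasing and vanishes for $s\ge n$. Our bounds use

$$T=\frac{\tau(0)+1/\Delta_*}{r}+\frac{\Gamma+H_0}{b},\qquad T^+=T+\frac1b\sum_{i=1}^n\min\{\tau(q),\Delta_i^{-2}\}.$$

Since $\tau(q)\le4\Gamma/b$, we have $T\le T^+\le(1+4n/b)\,T$.

### 3.1 The Lower Bound

Let $\delta\le1/16$ and $\beta=\frac17\log(1/\delta)$. Consider a $\delta$-sound algorithm that makes at most $N$ pulls on at most $R\le N$ draws, and that outputs $[k]$ with probability at least $2/5$ under $P$. It may adapt after every draw.

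For nonempty $A$, let $w_A$ be the expected number of draws, under $P$, on which the observed set is $A$. Then $\sum_Aw_A|A|\le N$ and $\sum_Aw_A\le R$.

Let $Q$ be a law under which some arm outside $[k]$ has a strictly larger mean than some arm in $[k]$. Under $Q$ the algorithm outputs $[k]$ with probability at most $\delta$. (If $Q$ has ties, mix it with a vanishing amount of a point mass with distinct coordinates.) Write $P_A$ and $Q_A$ for the marginals on $A$. The chain rule and data processing for relative entropy, as in [9], give

$$\sum_Aw_A\,\mathrm{KL}(P_A\|Q_A)\ \ge\ \tfrac25\log(1/\delta)-\log2\ \ge\ \beta.\tag{2}$$

Set $Y_i=X_i-X_{k+1}$ for $i\le k$ and $Y_i=X_k-X_i$ for $i>k$, so that $\mathbb EY_i=\Delta_i$. Let $v_i(C)=\mathbb E\,\mathrm{Var}(Y_i\mid X_C)/\Delta_i^2$.

**Lemma 1.** *If such an algorithm exists, then for every $t>0$ there is a set $C$ with*

$$|C|\le\frac{8N\log(2en)}{\beta t}\qquad\text{and}\qquad v_i(C)\le t_i:=\max\{t,\,8/\Delta_i\}\quad\text{for all }i.$$

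*Proof.* Fix $C$ and $i$ with $v:=v_i(C)\ge8/\Delta_i$. Let $g=Y_i-\mathbb E[Y_i\mid X_C]$ and $\theta=2/(v\Delta_i)$. Then $\mathbb Eg=0$, $|g|\le2$ and $\theta\le1/4$, so $dQ=(1-\theta g)\,dP$ defines a law on $[0,1]^n$. Because $\mathbb E[gY_i]=v\Delta_i^2$, we have $\mathbb E_QY_i=-\Delta_i$. Thus (2) applies to $Q$.

The density of $Q_A$ with respect to $P_A$ is $1-\theta\,\mathbb E[g\mid X_A]$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and then Jensen's inequality,

$$\mathrm{KL}(P_A\|Q_A)\le\theta^2\,\mathbb E\big[\mathbb E[g\mid X_{A}]^2\big]\le\theta^2\,\mathbb E\big[\mathbb E[g\mid X_{C\cup A}]^2\big]=\theta^2\Delta_i^2\big(v-v_i(C\cup A)\big).$$

Hence

$$\sum_Aw_A\,\frac{v_i(C)-v_i(C\cup A)}{v_i(C)^2}\ \ge\ \frac\beta4\qquad\text{whenever }v_i(C)\ge8/\Delta_i.\tag{3}$$

In words, the algorithm must often observe sets that explain part of what $C$ leaves unexplained.

Define $\phi_i(C)=2-t_i/v_i(C)$ if $v_i(C)>t_i$, and $\phi_i(C)=0$ otherwise. Each $\phi_i$ is nonincreasing in $C$ and takes values in $\{0\}\cup(1,2)$. Suppose $v=v_i(C)>t_i$ and write $v'=v_i(C\cup A)$.

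- If $v'>t_i$, adding $A$ lowers $\phi_i$ by $t_i(v-v')/(vv')$.
- If $v'\le t_i$, adding $A$ lowers $\phi_i$ by more than 1.

In both cases the decrease is at least $t(v-v')/v^2$. By (3) and $\phi_i<2$, the sum $\Phi=\sum_i\phi_i$ satisfies

$$\sum_Aw_A\big(\Phi(C)-\Phi(C\cup A)\big)\ \ge\ \frac{\beta t}8\,\Phi(C)\ \ge\ \rho\,\Phi(C)\sum_Aw_A|A|,\qquad\rho:=\frac{\beta t}{8N}.$$

So whenever $\Phi(C)>0$, some nonempty $A$ has $\Phi(C\cup A)\le(1-\rho|A|)\,\Phi(C)$. Any such $A$ has $|A|\le1/\rho$, because $\Phi\ge0$.

Start from $C=\emptyset$, where $\Phi\le2n$, and add such sets until $\Phi=0$. Before the last addition $\Phi>1$, so the earlier sets have total size at most $\log(2n)/\rho$. The last set adds at most $1/\rho$. ∎

All remaining proofs are in the supplementary material.

**Theorem 1.** *Let $\gamma=\min\{\mu_{k+1},1-\mu_k\}$ and $\delta\le1/16$. For every law $P$ with a unique top-$k$ set and all $1\le r\le b$,*

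$$B^*(P,\delta)=\Omega\!\left(\frac{\gamma\,T\log(1/\delta)}{\log n}\right).$$

### 3.2 The Upper Bound

Assume $b\ge2$. The basic task is to estimate $\mu_i-\mu_a$ to accuracy $\epsilon_i\le1$, for a reference arm $a$ and all $i$ in a set $S$ of $m$ arms. Let $\epsilon=\min_{i\in S}\epsilon_i$. Set $s_0=0$ and $s_\ell=\min\{2^{\ell-1},m,q\}$ for $\ell\ge1$. Let $L$ be the first index with $s_L=\min\{m,q\}$.

A *plan* specifies, for each level $\ell=0,\dots,L$:

- a core $C_\ell$ of at most $s_\ell+1$ arms;
- for each $i\in S$, a predictor $f_{i,\ell}$, which is a $[0,1]$-valued function of $X_{C_\ell}$;
- a number $u_\ell\ge0$.

We require $C_0=\{a\}$ and $f_{i,0}=X_a$, and we put $f_{i,L+1}=X_i$ and $u_{L+1}=0$. The plan is *accurate* if $\mathbb E(X_i-f_{i,\ell})^2\le u_\ell\,\epsilon_i^2$ for all $i$ and $\ell$.

The differences $f_{i,\ell+1}-f_{i,\ell}$ sum to $X_i-X_a$. Later differences cost more pulls to observe, but they have smaller variance and need fewer draws.

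> **Algorithm 1: Estimate**
>
> **Input:** $S$, $a$, $(\epsilon_i)_{i\in S}$, a confidence parameter $\lambda\ge1$, a plan.
>
> 1. Let $N_\ell=\lceil20(L+1)\lambda\,(u_\ell+u_{\ell+1}+1/\epsilon)\rceil$ for $\ell=0,\dots,L$.
> 2. For each $\ell<L$, observe $C_\ell\cup C_{\ell+1}$ on $N_\ell$ fresh draws.
> 3. Split $S$ into $\lceil m/(q+1)\rceil$ chunks of at most $q+1$ arms. Observe each chunk together with $C_L$ on $N_L$ fresh draws.
> 4. Let $Z_{i,\ell,1},\dots,Z_{i,\ell,N_\ell}$ be the values of $f_{i,\ell+1}-f_{i,\ell}$ at level $\ell$, using the chunk of $i$ when $\ell=L$. Set $y_i=\sum_{\ell,j}Z_{i,\ell,j}/N_\ell$ and $W_i=\sum_{\ell,j}(Z_{i,\ell,j}/N_\ell)^2$.
> 5. If $W_i\le\epsilon_i^2/(4\lambda)$ for all $i\in S$, return $(y_i)$. Otherwise give up.

**Lemma 2.** *Estimate has the following properties.*

*(a) For every law and every plan, the probability that it returns values with $|y_i-(\mu_i-\mu_a)|>\epsilon_i$ for some $i$ is at most $2me^{-\lambda}$.*

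*(b) If the plan is accurate, it gives up with probability at most $me^{-\lambda}$.*

*(c) Suppose $t(\cdot)\ge0$ is nonincreasing and*

$$u_\ell\le\min\{4t(s_\ell)+4/\epsilon,\ \epsilon^{-2}\}\qquad(0\le\ell\le L).\tag{4}$$

*Then the number of batches is*

$$O\!\left(\log n+\lambda\log^2n\left[\frac{t(0)+1/\epsilon}r+\frac{\max_{s\le\min\{m,q\}}(s+1)t(s)+m\min\{t(q),\epsilon^{-2}\}+m/\epsilon}b\right]\right).\tag{5}$$

By part (a), a poor plan can waste pulls but cannot harm soundness.

> **Algorithm 2: Verify**
>
> **Input:** a set $\hat S$ of $k$ arms, $a$, $(\epsilon_i)_{i\in[n]}$, $\delta$, and a way of choosing plans.
>
> 1. Rank the arms by increasing $\epsilon_i$. Group $j=0,1,\dots$ consists of the ranks in $[2^j,2^{j+1})$.
> 2. Run Estimate on each group with reference $a$ and $\lambda=\log(3n/\delta)$.
> 3. If every call returns and $\min_{i\in\hat S}(y_i-\epsilon_i)>\max_{i\notin\hat S}(y_i+\epsilon_i)$, output $\hat S$. Otherwise give up.

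**Theorem 2.** *Let $b\ge2$ and $\delta\le1/2$. Verify is $\delta$-sound for every input. For every $P$ with a unique top-$k$ set, there is an input, depending on $P$, with which Verify outputs $[k]$ with probability at least $1-\delta$ within*

$$O\big(T^+\log^3n\,\log(n/\delta)+\log^2n\big)$$

*batches. In particular, this bounds $B^*(P,\delta)$.*

Suppose $\gamma$ is bounded below and $\delta\le1/16$. The two theorems show that $B^*(P,\delta)$ equals $1+T\log(1/\delta)$ up to a $\mathrm{polylog}(n)$ factor whenever $T^+=O(T)$. This condition holds for every law if $b\ge n$. It holds for smaller $b$ if a core filling a quarter of the batch leaves $\tau(q)=O(\Gamma/n)$.

The two parameters play different roles. The number of draws $r$ divides the cost of the hardest single comparison, while $b$ divides the total cost $\Gamma+H_0$. In the protocol of [19], where only pulls are counted, only the total remains.

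**Corollary 1.** *Let $\delta\le1/16$, and let $P$ have a unique top-$k$ set. Suppose any subset of each draw may be observed. The least number of pulls within which a $\delta$-sound algorithm can output $[k]$ with probability at least $1/2$ under $P$ is*

$$\Omega\!\left(\frac{\gamma\,(\Gamma+H_0)\log(1/\delta)}{\log n}\right)\qquad\text{and}\qquad O\big((\Gamma+H_0)\log^3n\,\log(n/\delta)\big).$$

## 4 The Unknown Dependence Setting

We now learn the input of Verify from data. A *library* $\mathcal F$ consists of a family $\mathcal C$ of cores, each with at most $q+1$ arms, and a finite set $\mathcal F_C$ of $[0,1]$-valued functions of $X_C$ for each $C\in\mathcal C$. Write $|\mathcal F|=\sum_C|\mathcal F_C|$. Put $\tau_{\mathcal F}(0)=\tau(0)$, and for $s\ge1$ let

$$\tau_{\mathcal F}(s)=\min\left\{\tau(0),\ \min_{C\in\mathcal C,\ |C|\le s+1}\ \max_i\ \min_{f\in\mathcal F_C}\frac{\mathbb E(X_i-f)^2}{\Delta_i^2}\right\}.$$

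Define $T^+_{\mathcal F}$ like $T^+$, with $\tau_{\mathcal F}$ in place of $\tau$ and with the maximum in $\Gamma$ restricted to $s\le\min\{n,q\}$.

The *Boolean library* contains every Boolean function of every set of at most $q+1$ arms, with non-binary inputs rounded. A bit with conditional mean $p$ can be guessed with error probability $\min\{p,1-p\}\le2p(1-p)$. Adding arm $k$ to an optimal core therefore shows that this library has $T^+_{\mathcal F}\le2T^+$ for every law on $\{0,1\}^n$.

**Learning a plan.** A *pilot* with parameter $\lambda'\ge1$ chooses the plan for a call to Estimate in three steps.

1. Add the core $\{a\}$ with the predictor $X_a$ to the library.
2. Observe each core together with each chunk of $S$ on $N'=\lceil(\lambda'+\log(|\mathcal F|+1))/\epsilon\rceil$ draws. If $b\ge n$, observe $N'$ full draws instead. Let $\hat e(i,f)$ be the empirical mean of $(X_i-f)^2$.
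3. At each level $\ell$, choose the allowed core and predictors that minimize $\hat u_\ell=\max_{i\in S}\hat e(i,f_{i,\ell})/\epsilon_i^2$. Set $u_\ell=\min\{2\hat u_\ell+2/\epsilon,\ \epsilon^{-2}\}$.

A pilot takes $O(1+\pi N')$ batches, where $\pi=1/r+n/b$ if $b\ge n$, and $\pi=(|\mathcal C|+1)\,n/b$ otherwise.

> **Algorithm 3: CoreRacing**
>
> **Input:** $k$, $b$, $r$, $\delta$, $\eta$, a library $\mathcal F$. Let $\lambda_p=\log(12np^2/\eta)$.
>
> 1. Set $S\leftarrow[n]$ and $\hat S\leftarrow\emptyset$.
> 2. For $p=1,2,\dots$, with $\epsilon=2^{-p}$ and $k'=k-|\hat S|$:
>    - Pick any $a\in S$. Run a pilot and then Estimate on $S$, with all accuracies equal to $\epsilon$ and $\lambda'=\lambda=\lambda_p$. If Estimate gives up, give up.
>    - Set $p_i\leftarrow p$ for all $i\in S$. Let $y^+$ and $y^-$ be the $k'$-th and $(k'+1)$-th largest estimates.
>    - If $y^+-y^->4\epsilon$, add the $k'$ arms with the largest estimates to $\hat S$ and go to step 3.
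>    - Otherwise move every arm with $y_i>y^-+8\epsilon$ from $S$ to $\hat S$, and delete from $S$ every arm with $y_i<y^+-8\epsilon$.
> 3. Run Verify on $\hat S$ with the last reference arm and $\epsilon_i=2^{-p_i-1}$. Choose its plans by pilots with $\lambda'=\lambda_1$.

An arm that has left $S$ may still be pulled as part of a core, since a poor arm can be a good predictor.

Let $G$ be the number of intervals $(2^{-j-1},2^{-j}]$ that contain a gap, so $G\le2+\log_2(\max_i\Delta_i/\Delta_*)$. Let $\bar\lambda=\log\big((n/\eta)\log(4/\Delta_*)\big)$.

**Theorem 3.** *Let $b\ge2$ and $\delta,\eta\le1/4$. CoreRacing is $\delta$-sound for every library. On every law with a unique top-$k$ set, with probability at least $1-\delta-\eta$ it outputs $[k]$ within $O\big(T^+_{\mathcal F}\log^3n\,\log(n/\delta)+\Lambda\big)$ batches, where*

$$\Lambda=G\,T^+_{\mathcal F}\,\bar\lambda\log^2n+\frac{\pi\big(\bar\lambda+\log(|\mathcal F|+1)\big)\log n}{\Delta_*}+\log n\,\log\frac n{\Delta_*}.$$

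With $\eta=1/4$, the term $\Lambda$ does not depend on $\delta$. So on every binary law, CoreRacing with the Boolean library has the same coefficient of $\log(1/\delta)$ as Theorem 2. The theorem is also useful at fixed $\delta$, because the size of the library multiplies only $1/\Delta_*$, whereas $\tau$ scales with inverse squared gaps.

For the Boolean library, $\Lambda$ can be exponential in $\min\{b,n\}$. The next result shows that exponential learning costs cannot be avoided altogether. Entropies are measured in bits.

**Proposition 1.** *Let $k=1$, $\delta\le1/16$ and $\Delta\le1/8$, and let $h\ge1$ be an integer. For every $\delta$-sound algorithm there is a law on $\{0,1\}^n$, with entropy at most $h+2$ and all gaps equal to $\Delta$, on which success with probability $1/2$ takes*

$$\Omega\!\left(\min\left\{\frac{2^{h/2}}r,\ \frac{n\log(1/\delta)}{b\Delta^2}\right\}\right)$$

*batches.*

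## 5 Examples

We evaluate the bounds on two toy laws and on models of the two applications in [14].

### 5.1 Toy Examples

**Independent arms.** If the arms are independent with variances bounded below, then $\tau(s)=\Theta(\Delta_{\sigma(s+1)}^{-2})$ for $s<n$. Hence $\Gamma$ has the order of $H_2=\max_ii\Delta_{\sigma(i)}^{-2}$, and $T^+=O(\Delta_*^{-2}/r+\sum_i\Delta_i^{-2}/b)$. We recover the bound for BatchRacing up to logarithmic factors.

**Parities.** Let $k=1$ and $n=2^d$ with $d\ge4$. Let arms $2,\dots,n$ be the nonempty parities of $d$ fair bits. Let arm 1 be an independent Bernoulli$(1/2+\Delta)$ variable, with $\Delta\le1/8$.

The arms are pairwise independent, so (1) has order $n/\Delta^2$. Yet $d+1$ arms determine all the others, so $\Gamma=O(\Delta^{-2}\log n)$. The means and the covariance matrix therefore do not determine the complexity, even approximately.

This gain is cheap to learn. The library of parities on cores of at most $d+1$ arms has $\log|\mathcal F|=O(\log^2n)$. With this library and $b=r=n$, CoreRacing uses $\Delta^{-2}+n/\Delta$ pulls up to logarithmic factors.

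### 5.2 Application 1: Plate Effects

Treat a plate as one draw, and suppose $X_i=\mu_i+\langle\alpha_i,\xi\rangle+\zeta_i\in[0,1]$. Here $\xi\in\mathbb R^d$ collects $d\ge1$ centered plate effects. The well noises $\zeta_i$ are independent and centered, with variance at most $\nu$.

Choose arms $C$ whose vectors $\alpha_j$ form a basis of maximum volume for the span of all the $\alpha_i$. By Cramer's rule, $\alpha_i=\sum_{j\in C}c_{ij}\alpha_j$ with $|c_{ij}|\le1$. So $X_i-\sum_jc_{ij}X_j$ has variance at most $(d+1)\nu$, and $\tau(d+1)\le(d+1)\nu/\Delta_*^2$. For $b\ge4(d+1)$ this gives

$$T^+=O\!\left(\frac1{\Delta_*^2}\Big(\frac1r+\frac{d\,(1+n\nu)}b\Big)+\frac n{b\Delta_*}\right).$$

At order $\Delta_*^{-2}$, only the well noise is paid for $n$ times. The core acts as a set of control wells chosen from among the arms.

### 5.3 Application 2: Tracking Binary Activity

Suppose $X\in\{0,1\}^n$ records which users post on a topic during an interval. Write $\mathrm{Ent}$ for Shannon entropy.

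**Proposition 2.** *Every law on $\{0,1\}^n$ with a unique top-$k$ set satisfies*

$$\Gamma\le\sum_{j=1}^n\frac{\mathrm{Ent}\big(X_{\sigma(j)}\mid X_{\sigma(1)},\dots,X_{\sigma(j-1)}\big)}{\Delta_{\sigma(j)}^2}\qquad\text{and}\qquad\mathrm{Ent}(X)=O\big(1+\Gamma\max_i\Delta_i^2\,\log^2n\big).$$

The first bound is the classical sum $\sum_i\Delta_i^{-2}$, with each arm discounted by what the harder arms reveal about it. The second is a converse. If all gaps equal $\Delta$ and the entropy exceeds a universal constant, then $\Gamma$ equals $\mathrm{Ent}(X)/\Delta^2$ up to a factor $O(\log^2n)$.

Over laws of bounded entropy, we can determine the worst case for every $b\ge2$.

**Theorem 4.** *Let $k=1$, $b\ge2$, $4\le h\le n$, $\Delta\le1/(8n)$ and $\delta\le1/16$. Let $\mathcal P$ be the set of laws on $\{0,1\}^n$ with entropy at most $h$ and $\Delta_*\ge\Delta$. Put*

$$\Psi=\frac1r+\frac{\min\{n,\ h\lceil n/b\rceil\}}b.$$

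*(a) Some $P\in\mathcal P$ has $B^*(P,\delta)=\Omega\big(\Psi\Delta^{-2}\log(1/\delta)/\log n\big)$.*

*(b) On every $P\in\mathcal P$, CoreRacing with the Boolean library and $\eta=\delta$ outputs the best arm with probability at least $1-2\delta$ within $O(\Psi\Delta^{-2}\bar\lambda\log^3n)+2^{O(n)}\bar\lambda/\Delta$ batches.*

The last term is of lower order as $\Delta\to0$. For $r=1$ there are three regimes.

| Batch size | Order of $\Psi$ | Speedup $n/\Psi$ |
|---|---|---|
| $b\le h$ | $n/b$ | $b$ |
| $h\le b\le\sqrt{nh}$ | $nh/b^2$ | $b^2/h$ |
| $b\ge\sqrt{nh}$ | $1$ | $n$ |

In the middle regime a larger batch helps twice. It covers more arms, and it holds a larger core, which leaves less noise in each arm.

Part (a) also shows that $T^+$ cannot be replaced by $T$ in Theorem 2. For $r=b$ and $h\le b\le n$, the law in (a) has $T=O(h/(b\Delta^2))$. Its batch complexity exceeds $T\log(1/\delta)$ by a factor $\Omega(n/(b\log n))$.

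## 6 Future Work

Three questions remain open. First, for $b\ll n$ our instance-wise bounds can differ by a factor of $n/b$, and we do not know an explicit formula that closes this gap for every law. Second, the pilot searches its library exhaustively, and it would be useful to find rich libraries in which good cores can be computed efficiently. Third, we have not optimized the logarithmic factors or treated the fixed budget setting.

# Supplementary Material

## A Proof of Theorem 1

We may assume $\gamma>0$. Use the notation of Section 3.1.

**The linear terms.** Fix $i>k$. Let $Q$ be obtained from $P$ by resetting $X_i$ to 1, independently with probability $\alpha<1$. Arm $i$ then beats arm $k$ as soon as $1/(1-\alpha)>(1-\mu_i)/(1-\mu_k)$.

If $i\notin A$, then $Q_A=P_A$. If $i\in A$, then $Q_A\ge(1-\alpha)P_A$, so $\mathrm{KL}(P_A\|Q_A)\le\log\frac1{1-\alpha}$. Let $\alpha$ decrease to its threshold, where this bound equals $\log(1+\Delta_i/(1-\mu_k))\le\Delta_i/\gamma$. By (2),

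$$\sum_{A\ni i}w_A\ge\frac{\gamma\beta}{\Delta_i}.$$

For $i\le k$, resetting $X_i$ to 0 gives the same inequality. Therefore

$$H_0\le\frac N{\gamma\beta},\qquad\frac1{\Delta_*}\le\frac R{\gamma\beta}.\tag{6}$$

**The term $\tau(0)$.** By (3) with $C=\emptyset$, either $v_i(\emptyset)<8/\Delta_i$ or $v_i(\emptyset)\le4R/\beta$. With (6), this gives $v_i(\emptyset)\le8R/(\gamma\beta)$ for all $i$.

For $i>k$ we have $X_i-X_k=-Y_i$. For $i\le k$ we have $X_i-X_k=Y_i-Y_k$ and $\Delta_k\le\Delta_i$. The triangle inequality for standard deviations yields

$$\tau(0)\le4\max_iv_i(\emptyset)\le\frac{32R}{\gamma\beta}.\tag{7}$$

**The term $\Gamma$.** Let $4\le s<n$. Apply Lemma 1 with $t=16N\log(2en)/(\beta s)$ to get a set $C$ of at most $\lfloor s/2\rfloor$ arms. Let $C'=C\cup\{\sigma(1),\dots,\sigma(\lceil s/2\rceil)\}$, so $|C'|\le s$.

The set $C'$ contains $k$ and $k+1$. Hence $X_i-X_k$ and $Y_i$ have the same conditional variance given $X_{C'}$. This variance is zero for $i\in C'$. For $i\notin C'$ we have $1/\Delta_i\le2H_0/s$, and so

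$$\tau(s)\le\max_{i\notin C'}v_i(C)\le\max\{t,\ 16H_0/s\}.$$

For $s\le3$, use $\tau(s)\le\tau(0)$, (7) and $R\le N$. Together with (6), we obtain

$$\Gamma+H_0=O\!\left(\frac{N\log n}{\gamma\beta}\right).\tag{8}$$

**Conclusion.** Stop an algorithm that attains $B=B^*(P,\delta)$ after $B$ batches, and take $N=bB$ and $R=rB$. Then (6), (7) and (8) give $T=O(B\log n/(\gamma\beta))$. Inequality (8) is also the lower bound of Corollary 1. ∎

## B Proof of Lemma 2

If $V$ is a sum of independent variables with values in $[0,M]$, then for $x\ge0$,

$$\Pr(V>2\,\mathbb EV+Mx)\le e^{-x},\qquad\Pr(\mathbb EV>2V+2Mx)\le e^{-x}.\tag{9}$$

Both follow from Markov's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

**Part (a).** Fix $i$. The variables $Z_{i,\ell,j}\in[-1,1]$ are independent, and $\mathbb Ey_i=\mu_i-\mu_a$ by telescoping.

Let $\theta=2\lambda/\epsilon_i$. Each variable $x=\pm\theta Z_{i,\ell,j}/N_\ell$ has $|x|\le1/2$, so $\mathbb Ee^{x-x^2}\le1+\mathbb Ex\le e^{\mathbb Ex}$. Multiplying these inequalities gives, for either sign,

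$$\mathbb E\exp\big(\pm\theta(y_i-\mathbb Ey_i)-\theta^2W_i\big)\le1.$$

So with probability at least $1-2e^{-\lambda}$ we have $|y_i-\mathbb Ey_i|\le\theta W_i+\epsilon_i/2$. If Estimate returns, then $\theta W_i\le\epsilon_i/2$. A union bound over $i$ proves (a).

**Part (b).** Accuracy gives $\mathbb EZ_{i,\ell,j}^2\le2(u_\ell+u_{\ell+1})\epsilon_i^2$. Hence $\mathbb EW_i\le\epsilon_i^2/(10\lambda)$. Each summand of $W_i$ is at most $\epsilon_i^2/(20\lambda)^2$. By (9), with probability at least $1-e^{-\lambda}$,

$$W_i\le\Big(\frac15+\frac1{400}\Big)\frac{\epsilon_i^2}\lambda<\frac{\epsilon_i^2}{4\lambda}.$$

A union bound over $i$ proves (b).

**Part (c).** Every observed set has at most $2q+2\le b$ arms. One batch can observe a set $A$ on $\min\{r,\lfloor b/|A|\rfloor\}$ draws. So observing it on $N_\ell$ draws takes at most $1+N_\ell/r+2N_\ell|A|/b$ batches.

At a level $\ell<L$, the observed set has at most $3(s_\ell+1)$ arms. At level $L$ there are two cases. If $m\le q$, there is one set, of at most $3m$ arms. If $m>q$, there are at most $8m/b$ chunks, and each takes at most $N_L$ batches. The total is therefore

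$$O\!\left(L+1+\frac1r\sum_{\ell\le L}N_\ell+\frac1b\sum_{\ell<L}(s_\ell+1)N_\ell+\frac{mN_L}b\right).$$

We have $L+1=O(\log n)$ and $\sum_{\ell<L}(s_\ell+1)=O(m)$. By (4) and the monotonicity of $t$,

$$N_\ell=O\big(\lambda\log n\,[\min\{t(s_\ell),\epsilon^{-2}\}+1/\epsilon]\big).$$

Finally, $s_L$ equals $m$ or $q$. In the first case $m\,t(s_L)$ is bounded by the maximum in (5). In the second case the last level contributes the term $m\min\{t(q),\epsilon^{-2}\}$. This proves (5). ∎

## C Proof of Theorem 2

**Soundness.** If Verify outputs a wrong set, then some returned estimate has error greater than $\epsilon_i$. By Lemma 2(a), this has probability at most $2ne^{-\lambda}\le\delta$. The argument also covers inputs and plans chosen from earlier data, because each call uses fresh draws.

**Success and cost.** Suppose that $\hat S=[k]$ and $4\epsilon_i<\Delta_i\le40\epsilon_i$ for all $i$. Suppose also that every plan is accurate and satisfies (4) with $t(s)=c\,(\tau(s)+1)$ for a universal constant $c$.

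By Lemma 2, with probability at least $1-3ne^{-\lambda}=1-\delta$ all calls return estimates of the requested accuracy. For $i\le k<j$ we have $\mu_i-\mu_j\ge\max\{\Delta_i,\Delta_j\}$, and so

$$(y_i-\epsilon_i)-(y_j+\epsilon_j)\ge\mu_i-\mu_j-2\epsilon_i-2\epsilon_j>0.$$

Thus Verify outputs $[k]$.

There are $O(\log n)$ groups. Group $j$ has at most $2^j$ arms, and its smallest accuracy is $\epsilon_{(2^j)}$, the accuracy of rank $2^j$. For any nonincreasing $\psi\ge0$,

$$\sum_j2^j\psi(\epsilon_{(2^j)})\le2\sum_i\psi(\epsilon_i).$$

Apply this with $\psi(x)=\min\{t(q),x^{-2}\}+1/x$ to the last two terms in the bracket of (5). The remaining terms in the bracket are $O(T^+)$ for each group, since $n\le H_0$. Summing (5) over the groups gives

$$O\big(T^+\log^3n\,\log(n/\delta)+\log^2n\big).\tag{10}$$

**The input.** Take $\hat S=[k]$, $a=k$ and $\epsilon_i=\Delta_i/5$. For $\ell\ge1$, let $C_\ell$ consist of arm $k$ and a core that attains $\tau(s_\ell)$. Let $f_{i,\ell}$ be a $[0,1]$-valued version of $\mathbb E[X_i\mid X_{C_\ell}]$. Then $\mathbb E(X_i-f_{i,\ell})^2\le\tau(s_\ell)\Delta_i^2$. At level 0, the inequality $|\mu_i-\mu_k|\le\Delta_i$ gives

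$$\mathbb E(X_i-X_k)^2\le(\tau(0)+1)\,\Delta_i^2.\tag{11}$$

So the plans with $u_\ell=\min\{25(\tau(s_\ell)+1),\epsilon^{-2}\}$ meet the conditions above. The cap at $\epsilon^{-2}$ preserves accuracy because squared errors are at most 1.

**Corollary 1.** Take $b=r=n$, so that $bT^+=O(\Gamma+H_0)$. Multiplying (10) by $b$ and using $n\le H_0$ gives the upper bound. ∎

## D Proof of Theorem 3

Soundness follows from Appendix C, since only Verify produces an output.

For a given call to Estimate, say that a nonincreasing function $t$ is *attainable* if, at each level $\ell$, some choice open to the pilot has $\mathbb E(X_i-f_{i,\ell})^2\le t(s_\ell)\epsilon_i^2$ for all $i\in S$.

**Lemma 3.** *With probability at least $1-2me^{-\lambda'}$, the pilot's plan is accurate and satisfies (4) for every attainable $t$.*

*Proof.* Write $e(i,f)=\mathbb E(X_i-f)^2$. Apply (9) with $x=\lambda'+\log(|\mathcal F|+1)$ and take a union bound over the pairs $(i,f)$. With the stated probability, all pairs satisfy $\hat e\le2e+\epsilon$ and $e\le2\hat e+2\epsilon$.

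Note that $\epsilon\le\epsilon_i^2/\epsilon$. The second inequality therefore gives $e(i,f_{i,\ell})\le(2\hat u_\ell+2/\epsilon)\epsilon_i^2$, so the plan is accurate. The first gives $\hat u_\ell\le2t(s_\ell)+1/\epsilon$, which implies (4). ∎

Suppose that $\max\{\Delta_i,\Delta_a\}\le\kappa\epsilon_i$ for all $i\in S$. By (11) and the triangle inequality, $\mathbb E(X_i-X_a)^2\le4\kappa^2(\tau(0)+1)\epsilon_i^2$. With the definition of $\tau_{\mathcal F}$, this shows that

$$t(s)=4\kappa^2(\tau_{\mathcal F}(s)+1)\quad\text{is attainable.}\tag{12}$$

**The good event.** Consider the event that every pilot satisfies the conclusion of Lemma 3 and every call in step 2 returns estimates of the requested accuracy. By Lemmas 2 and 3, it fails with probability at most

$$\sum_p5ne^{-\lambda_p}+2ne^{-\lambda_1}\le\eta.$$

We work on this event.

**Correctness of the race.** We show by induction that three statements hold at the start of phase $p$, where $\epsilon=2^{-p}$:

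- all earlier decisions are correct;
- arms $k$ and $k+1$ are in $S$;
- every $i\in S$ has $\Delta_i\le20\epsilon$.

They hold for $p=1$. Suppose they hold for $p$. Order statistics move by at most the largest estimation error. So $y^+$ and $y^-$ are within $\epsilon$ of $\mu_k-\mu_a$ and $\mu_{k+1}-\mu_a$, respectively.

If the loop stops, each selected arm beats each unselected arm of $S$ by more than $2\epsilon$. Hence $\hat S=[k]$ and $\Delta_*>2\epsilon$.

If the loop continues, then $\Delta_*\le6\epsilon$. An accepted arm has $\mu_i-\mu_{k+1}>6\epsilon$, and a deleted arm has $\mu_k-\mu_i>6\epsilon$. So these decisions are correct, and they do not involve $k$ or $k+1$. Each remaining arm has $\Delta_i\le10\epsilon=20\cdot2^{-p-1}$. This completes the induction.

It follows that there are at most $\log_2(20/\Delta_*)$ phases, and that $2\cdot2^{-p_i}<\Delta_i\le20\cdot2^{-p_i}$ for every arm.

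**Cost of verification.** The input to Verify has $4\epsilon_i<\Delta_i\le40\epsilon_i$. The reference arm survived to the last phase, so $\Delta_a\le40\epsilon_i$ for all $i$. By (12) with $\kappa=40$, the argument of Appendix C applies with $\tau_{\mathcal F}$ in place of $\tau$. Outside an event of probability $\delta$, Verify outputs $[k]$. Its cost, excluding pilots, is (10) with $T^+_{\mathcal F}$ in place of $T^+$.

**Cost of the race.** Let $S_p$ be the surviving set in phase $p$, and put $\kappa_p=2^p\max_{i\in S_p}\Delta_i\le20$. Then $4^p\le\kappa_p^2\Delta_i^{-2}$ for $i\in S_p$. By (5) and (12), the call to Estimate in phase $p$ takes

$$O\!\left(\log n+\bar\lambda\log^2n\left[\kappa_p^2\,T^+_{\mathcal F}+\frac{2^p}r+\frac{2^p|S_p|}b\right]\right)$$

batches.

Arm $i$ belongs to $S_p$ only if $2^p\le20/\Delta_i$. Hence $\sum_p2^p=O(1/\Delta_*)$ and $\sum_p2^p|S_p|=O(H_0)$.

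Now group the phases by the dyadic interval that contains $\max_{i\in S_p}\Delta_i$. Within one group, $\kappa_p$ is proportional to $2^p$ up to a factor of 2, and it is at most 20. So each group contributes $O(1)$ to $\sum_p\kappa_p^2$, and the whole sum is $O(G)$. This accounts for the first and third terms of $\Lambda$.

**Cost of the pilots.** The values $1/\epsilon$ sum to $O(1/\Delta_*)$ over the race and to $O(\log n/\Delta_*)$ over Verify. This gives the second term of $\Lambda$. The additional $O(1)$ batches per pilot are covered by the third term. ∎

## E Proof of Proposition 1

Choose a codebook of $2^h$ independent uniform vectors in $\{0,1\}^{n-1}$. Given the codebook, generate $(X_2,\dots,X_n)$ by picking a uniform index and complementing the corresponding vector with probability $1/2$. Let $X_1$ be an independent Bernoulli$(1/2+\Delta)$ variable. Every such law has entropy at most $h+2$ and all gaps equal to $\Delta$.

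Suppose that for every codebook the algorithm succeeds within $B$ batches with probability at least $1/2$, and that $rB\le2^{h/2}/4$. An index repeats among $rB$ draws with probability at most $1/32$. If no index repeats, then after averaging over the codebook the draws are independent samples from the product law $P_0$ with the same marginals. So under $P_0$ the algorithm outputs arm 1 within $B$ batches with probability at least $1/2-1/32>2/5$.

For each $j\ge2$, apply (2) to $P_0$ and the product law in which arm $j$ has mean $1/2+2\Delta$. The relative entropy is $O(\Delta^2)$ on sets containing $j$ and zero on the others. Summing over $j$ gives $bB=\Omega(n\beta/\Delta^2)$. ∎

## F Proof of Proposition 2

**The upper bound on $\Gamma$.** Let $S(x)=\{i:\Delta_i^{-2}>x\}$. By the chain rule, the sum in the statement equals $J=\int_0^\infty\mathrm{Ent}(X_{S(x)})\,dx$.

Order the arms greedily as $i_1,\dots,i_n$, choosing $i_j$ among the remaining arms to maximize

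$$g_j=\mathrm{Ent}(X_{i_j}\mid X_{i_1},\dots,X_{i_{j-1}})/\Delta_{i_j}^2.$$

Conditioning reduces entropy, so $g_1\ge g_2\ge\dots\ge g_n$. For the same reason,

$$\sum_{j:\,i_j\in S(x)}g_j\Delta_{i_j}^2\le\mathrm{Ent}(X_{S(x)}).$$

Integrating over $x$ gives $\sum_jg_j\le J$, which is the polymatroid inequality of [6]. Hence $g_s\le J/s$.

The variance of a bit is at most a quarter of its entropy. For $1\le s\le n$, the core $\{k,i_1,\dots,i_{s-1}\}$ therefore gives $\tau(s)\le g_s/4\le J/(4s)$. Also, $\mathrm{Var}(X_i-X_k)\le2\,\mathrm{Var}X_i+2\,\mathrm{Var}X_k$ and $\Delta_k\le\Delta_i$ give $\tau(0)\le g_1\le J$. Thus $\Gamma\le J$.

**The converse.** For $0\le\ell<\lceil\log_2n\rceil$, let $C_\ell$ consist of arm $k$ and a core that attains $\tau(2^\ell)$. Let $C_{\lceil\log_2n\rceil}=[n]$.

A bit with mean $p$ has entropy $O(p(1-p)\log n+1/n)$. To see this, treat the cases $\min\{p,1-p\}\ge n^{-2}$ and $\min\{p,1-p\}<n^{-2}$ separately. It follows that

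$$\mathrm{Ent}(X)\le2+\sum_\ell\sum_{i\in C_{\ell+1}}\mathrm{Ent}(X_i\mid X_{C_\ell})=O\!\left(1+\sum_\ell2^\ell\Big(\tau(2^\ell)\max_i\Delta_i^2\,\log n+\frac1n\Big)\right).$$

Now use $2^\ell\tau(2^\ell)\le\Gamma$ and $\sum_\ell2^\ell=O(n)$. ∎

## G Proof of Theorem 4

**Part (a).** Let $d=\min\{n,(b+1)\lceil\log_2n\rceil\}$. There are fair bits $Z_1,\dots,Z_n$ with joint entropy at most $d$ such that every collection of at most $b+1$ of them is independent. If $d=n$, take independent bits. Otherwise, evaluate a uniform polynomial of degree at most $b$ at $n$ distinct points of the field with $2^{\lceil\log_2n\rceil}$ elements, and keep one bit of each value [13].

Let $p=\min\{1,(h-3)/d\}$, so $p\ge1/n$. Independently of $Z$ and of each other, take $E\sim\text{Bernoulli}(p)$, a fair bit $\xi$, and $X_1\sim\text{Bernoulli}(1/2+\Delta)$. For $j\ge2$, set

$$X_j=EZ_j+(1-E)\,\xi.$$

All gaps equal $\Delta$, and $\mathrm{Ent}(X)\le3+pd\le h$. So the law $P$ of $X$ belongs to $\mathcal P$.

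Fix $j\ge2$ and let $\theta=4\Delta/p\le1/2$. Define $Q$ by reweighting the underlying probability space by $1+\theta E(2Z_j-1)$. Under $Q$, arm $j$ has mean $1/2+2\Delta$ and arm 1 is unchanged, so (2) applies.

If $j\notin A$ and $|A|\le b$, then $Z_j$ is independent of $(E,X_A)$, so $Q_A=P_A$. For every $A$, data processing gives $\mathrm{KL}(P_A\|Q_A)\le\theta^2p=16\Delta^2/p$. Hence $\sum_{A\ni j}w_A\ge\beta p/(16\Delta^2)$. Summing over $j$, with $B=B^*(P,\delta)$,

$$bB\ge\frac{(n-1)\,p\,\beta}{16\Delta^2}=\Omega\!\left(\frac{\beta\min\{n,\ h\lceil n/b\rceil\}}{\Delta^2\log n}\right).$$

The last step uses $h-3\ge h/4$ and $n/d=\Omega(\lceil n/b\rceil/\log n)$.

Lowering the mean of arm 1 to $1/2-\Delta$ costs $O(\Delta^2)$ in relative entropy per draw. So (2) also gives $rB=\Omega(\beta/\Delta^2)$. The two bounds together prove (a).

**Part (b).** Run the greedy ordering of Appendix F without the weights $\Delta_i^{-2}$. For each $s$ it gives a core $C$ of at most $s$ arms with $\mathrm{Ent}(X_i\mid X_C)\le h/(s+1)$ for all $i$. The error of the best Boolean predictor is at most this conditional entropy. Hence, in every call to Estimate, the function

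$$t(s)=\epsilon^{-2}\min\{1,\ h/(s+1)\}$$

is attainable.

We have $h+n\min\{1,h/b\}\le2\min\{n,h\lceil n/b\rceil\}$. So on the good event of Appendix D, (5) bounds the cost of each call by

$$O\!\left(\log n+\bar\lambda\log^2n\left[\frac\Psi{\epsilon^2}+\frac n{b\epsilon}\right]\right).$$

Over the race, $1/\epsilon$ doubles in each phase and is at most $20/\Delta$. Verify makes $O(\log n)$ calls, each with $1/\epsilon\le40/\Delta$. The terms containing $\Psi$ therefore sum to $O(\Psi\Delta^{-2}\bar\lambda\log^3n)$.

For the Boolean library, both $\pi$ and $\log|\mathcal F|$ are at most $2^{O(n)}$. So the other terms and the pilots together take at most $2^{O(n)}\bar\lambda/\Delta$ batches. By Appendix D, this bound holds and the output is correct with probability at least $1-\delta-\eta=1-2\delta$. ∎
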